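# False Convergence of the Nonlinear Rescaling Method in Linear Programming Can Last a Tower of Exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the primal sequence of the Nonlinear Rescaling (NR) method with dynamic scaling parameters, in exact arithmetic, on linear programs (LP) with a Slater point and a nonempty bounded optimal set. The main results concern transformations $\psi$ with a power tail, $\psi'(t)\sim\mathrm{const}\cdot t^{-p}$. These include the logarithmic and hyperbolic modified barriers and the CHKS transformation.

For such $\psi$ the primal-dual sequence converges, with R-order at least $1+p$, to a strictly complementary solution. No uniqueness is assumed. However, no elementary function of the input size bounds the time at which this convergence sets in. For large $h$ we construct a linear feasibility problem with $4h+16$ constraints and size polynomial in $h$. From suitable starting points the dual gap vanishes doubly exponentially from the first step, while the primal sequence appears to converge to $h$ different optimal solutions in turn. The $j$-th episode lasts at least a tower of $j$ twos, and none of these solutions is the limit.

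For the exponential and log-sigmoid transformations we show that the limit need not be strictly complementary.

## 1 Introduction

Scaling each constraint by the reciprocal of its Lagrange multiplier was proposed by P. Tseng and D. Bertsekas [12] for the exponential multiplier method. Convergence results for wider classes of transformations followed in [2], [3], [11]. R. Polyak [9] identified the resulting NR method with an Interior Quadratic Prox method for the dual problem, for a class $\Psi$ of transformations.

For LP the dual side of the method is very fast. Quadratic convergence was obtained in [12] for the exponential transformation and in [2] for regularized kernels. In [9] it was proved for every $\psi\in\Psi$ whose dual kernel is finite at zero, provided the dual solution is unique.

Much less is known about the primal side when the primal solution is not unique. The primal rates in [9] and [7] require the second order optimality conditions, and Theorem 5.1 in [9] assumes convergence to a strictly complementary pair. Primal convergence for degenerate LP is known for some methods with a common scaling parameter [4], [10], which do not include the dynamic update. The computations in [9] show a "hot start": after a few updates, one primal minimizer is an excellent approximation to the next.

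This suggests a question. *Does the primal sequence settle down, and if it has been converging quadratically for a long time, is it near its limit?* We show that it always settles down, but that the second answer is no, by a non-elementary margin.

Our main contribution is the negative answer (Theorem 5.1). Put $\mathrm{tow}(1)=2$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$. For transformations with a power tail, we give an LP of size polynomial in $h$, with suitable starting points, on which the primal sequence has $h$ false limits. It converges toward the $j$-th of them for at least $\mathrm{tow}(j)$ steps and then leaves. The settling time has no elementary bound even for the customary start $\lambda^0=(1,\dots,1)$ (Corollary 5.3).

The second contribution is the positive answer (Theorem 3.1). For every $\psi\in\Psi$ and every LP with a Slater point and a nonempty bounded optimal set, the primal-dual sequence converges R-superlinearly. For power tails the limit is strictly complementary, and this is what forces each false convergence to end. Strict complementarity can fail for exponential tails (Proposition 3.2).

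Two earlier constructions are close in spirit. Du et al. [5] built a nonconvex function with a chain of saddle points, at which the escape times of gradient descent grow geometrically. Allamigeon et al. [1] obtained exponential lower bounds for log-barrier methods by passing to logarithms of the variables. We also use a chain and logarithms, but here each delay is *exponential* in the preceding one. Unlike the bound in [1], ours concerns the iterates and not their objective values. The norm-increase argument in Section 3 is a perturbed form of the one used for iterated linear optimization in [6].

Section 2 states the problem and the assumptions. Section 3 proves convergence. Section 4 introduces the LP and reduces the NR step to a projection in the plane. Section 5 proves the lower bound, and Section 6 discusses its scope.

## 2 Statement of the Problem and Basic Assumptions

Let $A$ be a $q\times n$ matrix with rows $a_i$, and let $c(x)=Ax-b$. We consider the dual pair

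$$X^*=\operatorname{Argmin}\{(a,x)\mid c(x)\ge0\},\qquad L^*=\operatorname{Argmax}\{(b,\lambda)\mid A^T\lambda=a,\ \lambda\ge0\}$$

with optimal value $f^*$, under two assumptions.

**A.** $X^*$ is nonempty and bounded. In particular, $\operatorname{rank}A=n$.

**B.** There is $x$ with $c(x)>0$.

The class $\Psi$ consists of the functions $\psi\in C^2(\mathbb R)$ that satisfy, for some positive $\alpha,m,M$:

1°. $\psi(0)=0$.

2°. $\psi'>0$, $\psi'(0)=1$, and $\psi'(t)\le\alpha/t$ for $t>0$.

3°. $-m^{-1}\le\psi''<0$.

4°. $\psi''(t)\le-M^{-1}$ for $t\le0$.

5°. $-\psi''(t)\ge\psi'(t)/(2t)$ for all large $t$.

This contains the class of [9], where 5° is required for $t\ge1$. We say that $\psi\in\Psi$ has a *power tail with exponent $p$* if, for some $\beta>0$,

$$-\psi''(t)=\beta t^{-p-1}\bigl(1+O(t^{-1})\bigr),\qquad t\to\infty. \tag{2.1}$$

Then $p\ge1$ by 2°. After the quadratic extension to the left used in [9], the transformation $\ln(1+t)$ has $p=1$, while $t/(1+t)$ and the CHKS transformation have $p=2$.

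Fix $k>0$ and $\lambda^0\in\mathbb R^q_{++}$, and write $c^s=c(x^s)$. The NR method is

$$x^{s+1}=\arg\min_x\Bigl\{(a,x)-k^{-1}\sum_i(\lambda_i^s)^2\psi\bigl(kc_i(x)/\lambda_i^s\bigr)\Bigr\},\qquad \lambda_i^{s+1}=\lambda_i^s\,\psi'\bigl(kc_i^{s+1}/\lambda_i^s\bigr). \tag{2.2}$$

**Proposition 2.1** ([9], Section 3 and Theorem 4.1). *Under A and B the method is well defined, $\operatorname{dist}(x^s,X^*)\to0$ and $\operatorname{dist}(\lambda^s,L^*)\to0$. For $s\ge1$ we have $A^T\lambda^s=a$ and*

$$(b,\lambda^{s+1}-\lambda^s)\ge mk^{-1}\|\lambda^{s+1}-\lambda^s\|^2 .$$

We also use Hoffman's bound [8]: the distance to a fixed nonempty polyhedron is at most a constant times the residual in its defining system.

The function $T=(\psi')^{-1}:(0,\infty)\to\mathbb R$ is decreasing, with $T(1)=0$, and

$$kc_i^{s+1}=\lambda_i^s\,T(\lambda_i^{s+1}/\lambda_i^s). \tag{2.3}$$

We will normalize the multipliers that tend to zero. Given $\varepsilon_s>\varepsilon_{s+1}>0$, put

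$$\mu_i^s=\frac{\lambda_i^s}{\varepsilon_s},\qquad r_s=\frac{\varepsilon_{s+1}}{\varepsilon_s},\qquad t_i^s=\frac{\mu_i^{s+1}}{\mu_i^s},\qquad \tau_s=\frac{\varepsilon_sT(r_s)}{k}>0 .$$

Then (2.3) and the monotonicity of $T$ give

$$c_i^{s+1}=\tau_s\mu_i^s\,\frac{T(r_st_i^s)}{T(r_s)}, \tag{2.4}$$

$$(c_i^{s+1}-\tau_s\mu_i^s)(\mu_i^{s+1}-\mu_i^s)\le0. \tag{2.5}$$

By 5°, the function $u^2T(u)$ is nondecreasing for small $u$. Hence

$$T(rt)/T(r)\ \text{ lies between } 1 \text{ and } t^{-2}\quad\text{when $r$ and $rt$ are small.} \tag{2.6}$$

## 3 Convergence of the Primal-Dual Sequence

Suppose that, for some $K$ and $p>0$,

$$\psi'(\sigma t)\le K\sigma^{-p}\psi'(t)\qquad\text{for all }\sigma,t\ge1. \tag{3.1}$$

By 5°, every $\psi\in\Psi$ satisfies (3.1) with $p=1/2$. A power tail satisfies it with its own exponent. The exponential and log-sigmoid transformations satisfy it with every $p$.

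Put $\rho=1+p$. We call a sequence $w_s$ *fast* if $\|w_s\|\le C\exp(-\gamma\rho^s)$ for some $C,\gamma>0$. Sums, shifts, square roots and tail sums of fast sequences are fast. If $0\le w_s\to0$ and $w_{s+1}\le Cw_s^\rho$ for large $s$, then $w_s$ is fast.

**Theorem 3.1** *Let A and B hold and let $\psi\in\Psi$ satisfy (3.1). Then, for any $k>0$ and $\lambda^0\in\mathbb R^q_{++}$:*

1) *the gap $g_s=f^*-(b,\lambda^s)$ satisfies $g_{s+1}\le Cg_s^{\max\{2,\rho\}}$ for some $C$ and all large $s$;*

2) *there are $x^*\in X^*$ and $\lambda^*\in L^*$ such that $x^s-x^*$ and $\lambda^s-\lambda^*$ are fast;*

3) *if $\psi$ has a power tail with exponent $p$, then $\lambda_i^*+c_i(x^*)>0$ for all $i$.*

**Proof.** Throughout, $s$ is large and $C$ denotes positive constants independent of $s$. The sequence $c^s$ is bounded by Proposition 2.1.

1) Let $I$ be the set of $i$ for which $c_i$ vanishes on $X^*$. Take $\tilde x$ in the relative interior of $X^*$. Then $g_s=(c(\tilde x),\lambda^s)$, so $\lambda_i^s\le Cg_s$ for $i\notin I$.

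Suppose $g_{s+1}>0$, and let $\tilde\lambda\in L^*$ be nearest to $\lambda^{s+1}$. By Hoffman's bound, $\|\lambda^{s+1}-\tilde\lambda\|\le Cg_{s+1}$. Also

$$g_{s+1}=(c^{s+1},\lambda^{s+1}-\tilde\lambda).$$

The terms with $i\in I$ are $o(g_{s+1})$, and $\tilde\lambda_i=0$ for $i\notin I$. So some $i\notin I$ has $c_i^{s+1}\lambda_i^{s+1}\ge g_{s+1}/(2q)$. For this index, $c_i^{s+1}\ge1/C$ and $g_{s+1}\le C\lambda_i^{s+1}$. By (2.2), 2° and (3.1) we have $\lambda_i^{s+1}\le C(\lambda_i^s)^{\max\{2,\rho\}}$, which proves 1).

2) The gap is fast. By Proposition 2.1 so is $\lambda^{s+1}-\lambda^s$, and hence so is $\lambda^s-\lambda^*$ for some $\lambda^*\in L^*$. By (2.3) and 4°, the negative part of $c^s$ is fast. By (2.3), $c_i^s$ is fast whenever $\lambda_i^*>0$.

Let $V$ be the subspace of all $v$ for which $(v,x^s)$ is a constant plus a fast sequence. Then $a=\sum\lambda_i^*a_i\in V$. Since $\operatorname{rank}A=n$, it suffices to show that $N=\{i:a_i\notin V\}$ is empty. Suppose it is not.

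*Normalization.* The polytope

$$X_V=\{x\mid c(x)\ge0,\ (v,x)=\lim_s(v,x^s)\ \text{for all }v\in V\}\subset X^*$$

contains every cluster point of $x^s$. By Hoffman's bound, $\operatorname{dist}(x^s,X_V)$ is fast. Therefore no $c_i$ with $i\in N$ vanishes identically on $X_V$, and there is $\hat x\in X_V$ with $\hat c_i=c_i(\hat x)>0$ for all $i\in N$.

For the rest of part 2) we restrict slacks and multipliers to $N$. Put $\varepsilon_s=(\hat c,\lambda^s)\le g_s$ and

$$P=\Bigl\{\mu\in\mathbb R_+^N\ \Big|\ \sum_{i\in N}\mu_ia_i\in V,\ (\hat c,\mu)=1\Bigr\}.$$

Then $P$ is a polytope, $\mu^s\in P$, and

$$\max_{\mu\in P}|(c^s,\mu)-1|\quad\text{is fast.} \tag{3.2}$$

In particular, for each $s$ some index has $c_i^{s+1}\ge1/C$ and $\mu_i^{s+1}\ge1/C$. By 2° this gives $\varepsilon_{s+1}\le C\varepsilon_s^2$, so $r_s\to0$. The same index has $t_i^s\ge1/C$, so (2.4) and (2.6) give $\tau_s\ge1/C$. The index of the largest $\mu_i^s$ has $t_i^s\le C$, which gives $\tau_s\le C$ in the same way.

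*Convergence of $\mu^s$.* Summing (2.5), we get $\tau_s(\mu^s,\mu^{s+1}-\mu^s)\ge(c^{s+1},\mu^{s+1}-\mu^s)$. By (3.2) there is a fast $w_s\ge0$ with

$$\|\mu^{s+1}\|^2\ge\|\mu^s\|^2+\|\mu^{s+1}-\mu^s\|^2-w_s. \tag{3.3}$$

Thus $\mu^{s+1}-\mu^s\to0$.

Let $(\bar\mu,\bar\tau,\bar c)$ be a cluster point of $(\mu^s,\tau_s,c^{s+1})$. Then $\bar c\ge0$, and (2.4), (2.6) give $\bar c_i=\bar\tau\bar\mu_i$ whenever $\bar\mu_i>0$. By (3.2), $\bar\tau=\|\bar\mu\|^{-2}$ and

$$\bar\tau D(\mu)=\sum_{i:\,\bar\mu_i=0}\bar c_i\mu_i\ge0\quad\text{on }P,\qquad\text{where } D(\mu)=(\bar\mu,\bar\mu-\mu). \tag{3.4}$$

So $\bar\mu$ is the point of least norm in the affine hull of the smallest face of $P$ containing it. There are finitely many such points, and the cluster set of $\mu^s$ is connected. Hence $\mu^s\to\bar\mu$, and (3.4) holds for every cluster point $\bar c$ of $c^s$.

*The rate.* Let $Z$ be the set of coordinates that vanish on the face $\{\mu\in P\mid D(\mu)=0\}$. Only indices in $Z$ contribute to the sum in (3.4). Checking the vertices of $P$ shows that $\mu_i\le CD(\mu)$ on $P$ for $i\in Z$.

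Put $D_s=D(\mu^s)$ and suppose $D_{s+1}>0$. Apply (3.4) to $\mu^{s+1}$, using the cluster point $\bar c$ nearest to $c^{s+1}$. We find $i\in Z$ with $D_{s+1}\le C\mu_i^{s+1}$ and $\bar c_i\ge1/C$, and hence $c_i^{s+1}\ge1/(2C)$.

By (2.4), $r_st_i^s=\psi'(\sigma T(r_s))$, where $\sigma=c_i^{s+1}/(\tau_s\mu_i^s)\ge1$. So (3.1) gives $t_i^s\le C(\mu_i^s)^p$, and therefore $D_{s+1}\le CD_s^\rho$. Thus $D_s$ is fast. By (3.3),

$$\|\mu^s-\bar\mu\|^2=\|\mu^s\|^2-\|\bar\mu\|^2+2D_s\le\sum_{l\ge s}w_l+2D_s$$

is fast too.

On the support of $\bar\mu$, relations (2.4) and (2.6) now show that $c_i^{s+1}-\tau_s\bar\mu_i$ is fast. Then (3.2) with $\mu=\bar\mu$ shows that $\tau_s-\bar\tau$ is fast. So $a_i\in V$ for each $i$ in this support, which contradicts $i\in N$.

3) Suppose $\lambda_i^*=c_i(x^*)=0$. By 2), both $\lambda_i^s$ and $|c_i^{s+1}|$ are at most $\exp(-\gamma\rho^s)$ for some $\gamma>0$. Since $\psi'(t)\ge C^{-1}\max\{1,t\}^{-p}$, formula (2.2) gives

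$$\lambda_i^{s+1}\ge C^{-1}(\lambda_i^s)^\rho\exp(p\gamma\rho^s).$$

The positive numbers $Y_s=-\rho^{-s}\ln\lambda_i^s$ then satisfy $Y_{s+1}\le Y_s-p\gamma/\rho+o(1)$, which is impossible. ∎

Part 3) does not extend to all of $\Psi$. The exponential and log-sigmoid transformations satisfy

$$e^{-t}\le\psi'(t)\le2e^{-t},\qquad t\ge0. \tag{3.5}$$

**Proposition 3.2** *Let $\psi\in\Psi$ satisfy (3.5) and let $k=1$. Minimize $x\in\mathbb R$ under the constraints $c_1=c_2=x\ge0$ and $c_3=1-x\ge0$. If $\lambda^0>0$ is dual feasible, $\lambda_3^0$ is small enough and $\lambda_2^0\le(\lambda_3^0)^3$, then $\lambda_2^*=c_2(x^*)=0$.*

**Proof.** Suppose that $\lambda_1+\lambda_2-\lambda_3=1$, that $\lambda_3=\varepsilon$ is small, and that $\lambda_2\le\varepsilon^3$. The next primal point solves

$$\lambda_1\psi'(x/\lambda_1)+\lambda_2\psi'(x/\lambda_2)-\varepsilon\psi'((1-x)/\varepsilon)=1 .$$

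The left side decreases in $x$ and is less than $1$ at $x=1/2$. At $x=m\varepsilon/2$ it is, by 3°, at least $1+\varepsilon/2-\varepsilon^3-2\varepsilon e^{-1/(2\varepsilon)}>1$. So the root lies between these two points, and the new multipliers satisfy

$$\varepsilon e^{-1/\varepsilon}\le\lambda_3^+\le\varepsilon/2,\qquad \lambda_2^+\le2\varepsilon^3e^{-m/(2\varepsilon^2)}\le(\lambda_3^+)^3 .$$

By induction $\lambda_2^s\to0$, and $x^*=0$. ∎

## 4 Nonlinear Rescaling on a Spiral

In this section and the next, $\psi$ has a power tail with exponent $p$, so $\rho=1+p\ge2$, and $k\ge1$. The integer $h$ is large in terms of $\psi$. Constants in $O(\cdot)$ and $\asymp$ depend only on $\psi$. We put

$$\delta=h^{-2},\qquad\kappa=\delta^8,\qquad\Lambda=\delta^{-9},\qquad\eta=\Lambda^{-2}.$$

**The polygon.** Identify $\mathbb R^2$ with $\mathbb C$. For $-1\le j\le h+1$ and $\zeta\in\{\pm1,\pm\mathrm i\}$, define

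$$v_j=(1+\mathrm i\delta)^j,\qquad \ell_{j\zeta}(z)=1-\operatorname{Re}(\zeta z/v_j)=1-(\nu_{j\zeta},z).$$

We abbreviate the index $(j,1)$ to $j$, so that $\nu_j=v_j/|v_j|^2$. Let $Q$ be the polygon on which all $\ell_{j\zeta}\ge0$. Then $Q\subset[-1,1]^2$ and $v_j=1+O(1/h)$, so all $\ell_{j\zeta}\le3$ on $Q$.

For integers $|u|\le h+2$, the binomial series gives

$$1-\operatorname{Re}(1+\mathrm i\delta)^u=\tfrac12u(u-1)\delta^2\bigl(1+O(h^{-2})\bigr).$$

Hence, for $0\le j\le h+1$,

$$\ell_{j-1}(v_j)=\ell_j(v_j)=0,\quad\text{and every other $\ell$ is at least $\delta^2/2$ at } v_j. \tag{4.1}$$

For $0\le j\le h$, the segment $E_j=[v_j,v_{j+1}]$ is therefore a side of $Q$. It is perpendicular to $v_j$, as in the spiral of Theodorus. Direct computation gives

$$\delta\operatorname{Im}(z/v_j)=\ell_{j-1}-\ell_j=\delta^2+\ell_j-(1+\delta^2)\ell_{j+1}, \tag{4.2}$$

where the first equality also holds for $j=h+1$. For $z\in Q$ and $0\le j\le h$ it follows that

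$$\operatorname{dist}(z,E_j)=O(\ell_j/\delta),\qquad |z-v_{j+1}|=O\bigl((\ell_j+\ell_{j+1})/\delta\bigr),\qquad \max\{\ell_{j-1},\ell_{j+1}\}\ge\delta^2/3. \tag{4.3}$$

**The linear program.** Define an affine map $\mu:\mathbb C\to\mathbb R^q$, $q=4h+16$. It has four *heavy* coordinates $\mu_{*\zeta}=\Lambda-\operatorname{Re}(\zeta z)$, and *light* coordinates $\mu_{j\zeta}=\eta\ell_{j\zeta}$. We write $l$ for a generic index. Summing over $\zeta$ gives

$$\|\mu(z)\|^2=\|\mu(0)\|^2+S|z|^2,\qquad\sum_l\mu_l(z)\nabla\mu_l=Sz,\qquad S=2+O(h\eta^2). \tag{4.4}$$

The problem $\mathrm{LP}_h$ has objective $a=0$. Its constraints are $c\ge0$, where $c$ ranges over the vectors with $(c,\mu(z))=1$ for all $z$. Explicitly,

$$\Lambda\sum_\zeta c_{*\zeta}+\eta\sum_{j,\zeta}c_{j\zeta}=1,\qquad\sum_\zeta\zeta c_{*\zeta}+\eta\sum_{j,\zeta}\frac{\zeta}{v_j}\,c_{j\zeta}=0. \tag{4.5}$$

We solve these three real equations for three heavy slacks and let $x$ consist of the other $q-3$ slacks. This gives $c=Ax-b$, with rational data of size polynomial in $h$. Note that every slack vector satisfies $\sum_lc_l\nabla\mu_l=0$.

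The feasible set is bounded, and $c=\mu(0)/\|\mu(0)\|^2$ is strictly feasible. So A and B hold and $L^*=\{0\}$. The kernel of $A^T$ is the span of $\mu(\mathbb C)$. Hence the positive dual feasible vectors are exactly

$$\lambda=\varepsilon\mu(z),\qquad\varepsilon>0,\quad z\in\operatorname{int}Q,$$

and $\varepsilon=(c,\lambda)=-(b,\lambda)$ is the dual gap.

We start from any such vector $\lambda^0=\varepsilon_0\mu(z^0)$ with

$$\varepsilon_0<2^{-h},\qquad\ell_0(z^0)<2^{-h},\qquad\ell_1(z^0)>\delta^2/3. \tag{4.6}$$

These vectors form a relatively open subset of the dual feasible set. One choice is $\varepsilon_0=2^{-h-1}$, $z^0=1-2^{-h-1}$.

Write $\lambda^s=\varepsilon_s\mu(z^s)$. By 2°,

$$\varepsilon_{s+1}=(c^{s+1},\lambda^{s+1})\le\alpha\|\lambda^s\|^2\le2^{h/2}\varepsilon_s^2 .$$

Consequently

$$r_s\le2^{-h/2},\qquad\varepsilon_s\le2^{-h2^{s-1}}. \tag{4.7}$$

**One NR step.** We drop the index $s$ and mark quantities at $z^{s+1}$ by a plus. The first lemma says that the step nearly dilates $z$ by $\rho$ and projects it back onto $Q$.

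**Lemma 4.1** *Let $J$ be the set of light indices with $t_l<\kappa$. Then*

$$\rho z-z^+=\sum_{l\in J}\gamma_l\nu_l+\omega,\qquad|\omega|\le\kappa|z^+-z|,\qquad0<\gamma_l\asymp\eta^2\ell_l\,t_l^{-1/p}. \tag{4.8}$$

*Moreover, $\sum\gamma_l=O(1)$ and $|z^+-\Pi(\rho z)|=O(\delta^4)$, where $\Pi$ is the projection onto $Q$.*

**Proof.** As in [9], the mean value formula turns (2.4) into a Quadratic Prox relation:

$$c_l^{s+1}=\tau(\mu_l+\xi_l),\qquad\xi_l=\mu_l\Bigl(\frac{T(rt_l)}{T(r)}-1\Bigr)=-\theta_l(\mu_l^+-\mu_l). \tag{4.9}$$

Here $\theta_l=-rT'(r\tilde t_l)/T(r)$, with $\tilde t_l$ between $1$ and $t_l$.

By (2.1), for some $\beta'>0$ and $u\to0$,

$$T(u)=\beta'u^{-1/p}\bigl(1+O(u^{1/p})\bigr),\qquad -T'(u)=\frac{\beta'}{p}u^{-1-1/p}\bigl(1+O(u^{1/p})\bigr).$$

Also $|T'|\le M$ on $[1,\infty)$. With (4.7) this gives, for every $l$,

$$\theta_l=O\bigl(\min\{1,t_l\}^{-2}\bigr). \tag{4.10}$$

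For heavy $l$ we have $t_l=1+O(1/\Lambda)$, so $\theta_l=1/p+O(\delta^9)$. For $l\in J$ we have $\xi_l\asymp\eta\ell_lt_l^{-1/p}$.

From $\sum c_l^{s+1}\nabla\mu_l=0$ and (4.4) we obtain $Sz+\sum\xi_l\nabla\mu_l=0$. The last sum has three parts:

- the heavy indices contribute $-(2/p)(z^+-z)+O(\delta^9)|z^+-z|$;
- the light indices outside $J$ contribute $O(h\eta^2\kappa^{-2})|z^+-z|$;
- each $l\in J$ contributes $-\eta\xi_l\nu_l$.

Multiplying by $p/S$ gives (4.8) with $\gamma_l=p\eta\xi_l/S$.

For $l\in J$ we have $\ell_l^+\le3\kappa$, so $(\nu_l,z^+)\ge1/2$. Pairing (4.8) with $z^+$ gives $\sum\gamma_l=O(1)$. Pairing it with $w-z^+$, where $w=\Pi(\rho z)$, gives $(\rho z-z^+,w-z^+)\le O(\kappa)$. Adding $(\rho z-w,z^+-w)\le0$, we obtain $|w-z^+|^2=O(\kappa)$. ∎

We set $\gamma_l=0$ for $l\notin J$. The next lemma bounds from below the force that holds $z$ against $E_j$.

**Lemma 4.2** *If $0\le j\le h$ and $\ell_j\le\kappa\ell_{j+1}$, then $\gamma_j\ge\delta^3\ell_{j+1}$.*

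**Proof.** For $\bar z=(1-\sigma)v_j+\sigma v_{j+1}\in E_j$, put $\bar z^+=v_j+\min\{1,\rho\sigma\}(v_{j+1}-v_j)$. Then

$$\rho\bar z-\bar z^+=\begin{cases}pv_j,&\rho\sigma\le1,\\ \rho(1-\sigma)v_j+(\rho\sigma-1)v_{j+1},&\rho\sigma>1.\end{cases} \tag{4.11}$$

This vector is normal to $Q$ at $\bar z^+$, so $\bar z^+=\Pi(\rho\bar z)$.

Suppose $|z-\bar z|=O(d)$, where $\delta^4\le d\le\delta^3$. By Lemma 4.1, $|z^+-\bar z^+|=O(d)$, so $\ell_l(\bar z^+)=O(d)$ for $l\in J$. By (4.1) and (4.3), the expansions (4.8) and (4.11) then involve only one common pair of adjacent normals. The angle between them is $\arctan\delta$. Therefore corresponding coefficients of the two expansions differ by $O(d/\delta)$.

*Case $\ell_{j+1}>\delta^4$.* By (4.3) we can choose $\bar z$ with $|z-\bar z|=O(\delta^7)$, and we take $d=\delta^4$. Then

$$\delta^4/2\le\ell_{j+1}(\bar z)\le(1-\sigma)\delta^2 .$$

So the coefficient of $\nu_j$ in (4.11) is at least $\delta^2$. Hence $\gamma_j\ge\delta^2-O(\delta^3)\ge\delta^3\ell_{j+1}$.

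*Case $\ell_{j+1}\le\delta^4$.* By (4.3) we can take $\bar z=v_{j+1}$ and $d=\delta^3$. Then $J\subset\{j,j+1\}$ and $\gamma_{j+1}>0$, so $\ell_{j+1}^+\le\kappa\ell_{j+1}$. Apply the functional $\delta\operatorname{Im}(\cdot/v_{j+1})$ to (4.8). By (4.2) and (4.3),

$$\frac{\delta^2\gamma_j}{|v_{j+1}|^2}=\rho(\ell_{j+1}-\ell_j)+\ell_j^+-\ell_{j+1}^++O(\kappa)\bigl(\ell_j+\ell_{j+1}+\ell_j^++\ell_{j+1}^+\bigr).$$

The right side is at least $(\rho-O(\kappa))\ell_{j+1}+(1-O(\kappa))\ell_j^+\ge\ell_{j+1}$. ∎

Put $y_j^s=\ln\bigl(3/\ell_j(z^s)\bigr)\ge0$.

**Lemma 4.3** *There is $B$ with $44\ln h\le B=O(\ln h)$ such that, for $0\le j\le h$ and all $s$,*

$$y_j^{s+1}\le\rho y_j^s+B, \tag{4.12}$$

$$y_j^{s+1}\ge\rho y_j^s-py_{j+1}^s\quad\text{if } y_j^s\ge y_{j+1}^s+B, \tag{4.13}$$

$$\min\{y_{j-1}^s,y_{j+1}^s\}\le B. \tag{4.14}$$

**Proof.** We have $y_j^+=y_j-\ln t_j$. By Lemma 4.1, either $t_j\ge\kappa$, or $t_j\asymp(\eta^2\ell_j/\gamma_j)^p$ with $\gamma_j=O(1)$. This gives (4.12).

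Under the condition in (4.13), Lemma 4.2 applies. Then $j\in J$ and

$$t_j=O\bigl((\eta^2\delta^{-3}\ell_j/\ell_{j+1})^p\bigr)\le(\ell_j/\ell_{j+1})^p,$$

which gives (4.13). Inequality (4.14) follows from (4.3). ∎

## 5 False Convergence

Let $e_j$ be the unit vector of the light index $j$. For $1\le j\le h$ put

$$\hat c^j=\hat\tau_j\bigl(\mu(v_j)+S|v_j|^2\eta^{-1}e_j\bigr),\qquad\hat\tau_j=\|\mu(v_j)\|^{-2}.$$

By (4.4), $\hat c^j$ is nonnegative and satisfies (4.5). So $\hat c^j=c(\hat x^j)$ for some $\hat x^j\in X^*$. Since $\eta\Lambda^2=1$,

$$\|\hat c^j-\tfrac12e_j\|=O(1/h). \tag{5.1}$$

Thus the points $\hat x^j$ lie in the unit ball, at mutual distances greater than $1/2$.

**Theorem 5.1** *Let $\psi\in\Psi$ have a power tail with exponent $p$, and let $\rho=1+p$. There is $h_0=h_0(\psi)$ such that the following holds for the NR method on $\mathrm{LP}_h$, for all $h\ge h_0$, all $k\ge1$ and all starting points (4.6).*

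1) *The dual solution is unique, and the dual gap at step $s$ is at most $2^{-h2^{s-1}}$.*

2) *There are steps $s_1<\dots<s_h$ such that*

$$\|x^{s_j+u}-\hat x^j\|\le h^{-\rho^u}\qquad\text{for }0\le u\le\mathrm{tow}(j),\quad j=1,\dots,h.$$

3) *The primal sequence converges to a point $x^*$ with $\|x^*-\hat x^j\|\ge1/3$ for all $j$.*

We first show how to recover the primal point from $z^s$.

**Lemma 5.2** *If $1\le j\le h$ and both $z^s$ and $z^{s+1}$ are within $d\le\delta^3$ of $v_j$, then $\|x^{s+1}-\hat x^j\|\le h^{40}d$.*

**Proof.** Let $w=c^{s+1}/\tau_s-\hat c^j/\hat\tau_j$. For $l\ne j-1,j$ we have $t_l\ge1/2$ by (4.1), so $w_l=O(d)$ by (4.9) and (4.10). Since $\sum w_l\nabla\mu_l=0$, the other two coordinates are $O(hd/(\eta\delta))=O(h^{39}d)$.

Those two coordinates of $\mu(v_j)$ vanish, so

$$\tau_s^{-1}-\hat\tau_j^{-1}=(w,\mu(v_j))=O(\Lambda d).$$

In particular $\tau_s\le1$. The claim follows from the identity $c^{s+1}-\hat c^j=\tau_sw+\tau_s(\hat\tau_j^{-1}-\tau_s^{-1})\hat c^j$. ∎

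**Proof of Theorem 5.1.** Part 1) was shown in Section 4. We prove 3) before 2).

3) By Theorem 3.1, $x^s\to x^*$. Since $\lambda^*=0$, strict complementarity gives $c^*=c(x^*)>0$.

We have $(c^{s+1},\mu^{s+1}-\mu^s)=0$. Summing (2.5) therefore gives (3.3) with $w_s=0$, so $z^{s+1}-z^s\to0$. Let $\bar z$ be a cluster point of $z^s$. By (4.9), (4.10) and $(c^*,\mu(\bar z))=1$,

$$c_l^*=\bar\tau\mu_l(\bar z)\quad\text{whenever }\mu_l(\bar z)>0,\qquad\bar\tau=\|\mu(\bar z)\|^{-2}.$$

From $\sum c_l^*\nabla\mu_l=0$ and (4.4) we get

$$\bar\tau S\bar z=\eta\sum_{l:\,\ell_l(\bar z)=0}c_l^*\nu_l .$$

So $\bar z$ is a *strictly* positive combination of all the normals active at $\bar z$.

This is impossible in the relative interior of $E_j$, where $\bar z$ is not parallel to $\nu_j$. It is also impossible at a vertex $v_j$, where the coefficient of $\nu_{j-1}$ would be zero. Therefore

$$\text{no cluster point of } z^s \text{ lies on } E_0\cup\dots\cup E_h. \tag{5.2}$$

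For $1\le j\le h$ it follows that $c_j^*=\bar\tau\eta\ell_j(\bar z)\le\eta$. This slack is a coordinate of $x$, so (5.1) proves 3).

2) Put $B'=3\rho B$. Suppose that for some $0\le j<h$ and some step $s$,

$$y_j^s\ge Y\ge9B',\qquad y_{j+1}^s\le2B. \tag{5.3}$$

By (4.6), this holds for $j=s=0$ with $Y=h\ln2$.

As long as $y_{j+1}\le2B$, inequality (4.13) increases $y_j$ by at least $B$ per step. By (4.3) and (5.2), this cannot continue forever. Let $s'>s$ be the first step with $y_{j+1}^{s'}>2B$. Then $y_j^{s'}\ge Y$.

By (4.12), $y_{j+1}+B$ grows by a factor of at most $\rho$ per step. At step $s'-1$ it is at most $3B$. Hence

$$y_{j+1}^{s'+u}\le B'\rho^u,\qquad u\ge0. \tag{5.4}$$

Let $U=\lfloor Y/B'\rfloor-2\ge7$. We claim that

$$y_j^{s'+u}\ge\rho^u(Y-uB'),\qquad y_{j+1}^{s'+u}\ge(\rho^u+1)B,\qquad0\le u\le U+1. \tag{5.5}$$

This holds for $u=0$. Suppose it holds for some $u\le U$. By (5.4), at step $s'+u$ we have $y_j\ge2B'\rho^u\ge y_{j+1}+B$. So (4.13) gives

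$$y_j^{s'+u+1}\ge\rho^{u+1}(Y-uB')-pB'\rho^u\ge\rho^{u+1}\bigl(Y-(u+1)B'\bigr).$$

Also $y_{j+2}^{s'+u}\le B$ by (4.14). So (4.13) applies to the index $j+1$ and gives

$$y_{j+1}^{s'+u+1}\ge\rho(\rho^u+1)B-pB=(\rho^{u+1}+1)B .$$

This proves (5.5).

Both bounds in (5.5) are at least $B\rho^u$. By (4.3), for $0\le u\le U$ the points $z^{s'+u}$ and $z^{s'+u+1}$ are within $O(h^2)e^{-B\rho^u}$ of $v_{j+1}$. Put $s_{j+1}=s'+1$ and $U_{j+1}=U$. Lemma 5.2 and $B\ge44\ln h$ give

$$\|x^{s_{j+1}+u}-\hat x^{j+1}\|\le h^{43-44\rho^u}\le h^{-\rho^u},\qquad0\le u\le U_{j+1}.$$

At step $s'+U$ we have $y_{j+1}\ge B\rho^U\ge9B'$ and $y_{j+2}\le B$. This is (5.3) for the index $j+1$, with $Y$ replaced by $B\rho^U$. The argument therefore repeats, with

$$U_1\ge7,\qquad U_{j+1}=\bigl\lfloor\rho^{U_j-1}/3\bigr\rfloor-2\ge2^{U_j-3}.$$

By induction, $U_j\ge\mathrm{tow}(j)+5$ for $1\le j\le h$. ∎

**Remark 5.1.** The two recurrences explain the tower. Near $v_{j+1}$, the ratio $y_j/y_{j+1}$ can fall only by a bounded amount per step, and the method cannot leave while this ratio is large. On arrival the ratio is exponential in the length of the previous episode, because during that episode $y_j$ grew geometrically while $y_{j+1}$ stayed bounded.

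Define the *settling time* as the first step from which $\|x^s-x^*\|\le1/4$ holds permanently. On $\mathrm{LP}_h$ it exceeds $\mathrm{tow}(h)$. Recall that every elementary function is bounded by a tower of exponentials of fixed height.

**Corollary 5.3** *Fix $k\ge1$ and $\psi\in\Psi$ with a power tail. On rational LPs that satisfy A and B and have a unique dual solution, the settling time from $\lambda^0=(1,\dots,1)$ is not bounded by any elementary function of the input size.*

**Proof.** Take the rational starting point given after (4.6). Write $\lambda_l^0=N_l/N$, with positive integers of bit size polynomial in $h$. Replace the constraint $c_l\ge0$ by $N_l^2$ copies of $(N/N_l)c_l\ge0$, and give each copy the multiplier $(N/N_l)\lambda_l$.

The arguments of $\psi$ in (2.2) do not change, and the minimized function is multiplied by $N^2$. So the primal sequence is the same, and all initial multipliers equal one. The new input has size $2^{h^{O(1)}}$, while the settling time still exceeds $\mathrm{tow}(h)$. ∎

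**Remark 5.2.** The objective need not be zero. One may add a variable $x_0\ge0$ with initial multiplier one and minimize $x_0$. The subproblems separate, and the same sequence runs on the optimal facet $x_0=0$.

## 6 Concluding Remarks

For LP under A and B, and for power tails, convergence to a strictly complementary pair need not be assumed, because the NR method always achieves it. The tower arises because the method is very slow to leave solutions that are not strictly complementary. Each $\hat x^j$ is such a solution: its slack with index $j-1$ is zero, and so is the dual solution.

The lower bound does not slow the computation of *some* approximate solution, since the gap is negligible after a few steps. It shows that neither a tiny gap nor a long record of quadratic primal convergence certifies that the primal limit has been reached. It is a statement about exact arithmetic, and the construction uses a non-unique primal solution and exact right angles in the spiral.

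We leave two questions open. The first is whether the settling time has an elementary bound, with high probability, after a random rescaling of the constraints, which would destroy the right angles. The second is where, between power tails and exponential tails, strict complementarity of the limit is lost.

## References

1. X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig. "Log-barrier interior point methods are not strongly polynomial." SIAM J. Appl. Algebra Geom., vol. 2, pp. 140–178, 2018.

2. A. Auslender, M. Teboulle and S. Ben-Tiba. "Interior proximal and multiplier methods based on second order homogeneous kernels." Math. Oper. Res., vol. 24, pp. 645–668, 1999.

3. A. Ben-Tal and M. Zibulevsky. "Penalty/barrier multiplier methods for convex programming problems." SIAM J. Optim., vol. 7, pp. 347–366, 1997.

4. J.X. Cruz Neto, O.P. Ferreira, A.N. Iusem and R.D.C. Monteiro. "Dual convergence of the proximal point method with Bregman distances for linear programming." Optim. Methods Softw., vol. 22, pp. 339–360, 2007.

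5. S.S. Du, C. Jin, J.D. Lee, M.I. Jordan, B. Póczos and A. Singh. "Gradient descent can take exponential time to escape saddle points." Advances in Neural Information Processing Systems, vol. 30, 2017.

6. P. Felzenszwalb, C. Klivans and A. Paul. "Iterated linear optimization." arXiv:2012.02213, 2021.

7. I. Griva and R. Polyak. "Primal-dual nonlinear rescaling method with dynamic scaling parameter update." Math. Programming, vol. 106, pp. 237–259, 2006.

8. A. Hoffman. "On approximate solutions of systems of linear inequalities." J. Res. Nat. Bur. Standards, vol. 49, pp. 263–265, 1952.

9. R. Polyak. "Nonlinear rescaling as interior quadratic prox method in convex optimization." Comput. Optim. Appl., vol. 35, pp. 347–373, 2006.

10. M.J.D. Powell. "Some convergence properties of the modified log barrier method for linear programming." SIAM J. Optim., vol. 5, pp. 695–739, 1995.

11. P.J.S. Silva, J. Eckstein and C. Humes. "Rescaling and stepsize selection in proximal methods using separable generalized distances." SIAM J. Optim., vol. 12, pp. 238–261, 2001.

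12. P. Tseng and D. Bertsekas. "On the convergence of the exponential multiplier method for convex programming." Math. Programming, vol. 60, pp. 1–19, 1993.
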